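# Learning rare concepts from positive and unlabeled examples: a characterization under a cryptographic assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Positive and unlabeled examples are most useful when the positive class is rare. Denis, Gilleron and Letouzey showed how to run any statistical query algorithm on such data, in time polynomial in the inverse of the weight of the target concept, and they left the case of small weights open. We study this case with precision and recall as the criterion, and ask for a polynomial running time that does not depend on the weight. The setting is generous: the distribution is uniform on the Boolean cube, the weight is known to high accuracy, and positive, unlabeled and labeled examples are all available.

Our main results assume SXDH, the standard Diffie–Hellman assumption in bilinear groups, against polynomial-size circuits. We prove that a class closed under conjunction with 2-CNF formulas is learnable in this setting if and only if it is learnable from positive examples alone, with no false positives, under every unknown distribution described by a polynomial-size circuit. For such classes, high recall with a precision of only $2^{-n^{0.49}}$ can be turned into high recall with precision 1. We also prove that CNF formulas, 2-decision lists, quadratic threshold functions and intersections of two halfspaces cannot be learned under the uniform distribution with inverse polynomial precision and recall. This holds even with membership queries and arbitrary circuits as hypotheses. The proofs use zero-knowledge techniques to hide a distribution in the solutions of a 2-CNF formula.

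*Keywords:* PAC learning; Positive and unlabeled examples; Imbalanced classes; Statistical query model; Zero knowledge

## 1. Introduction

Many classification problems consist in finding a few interesting objects in a very large population. A collection of interesting objects is often at hand, and so is a random sample of the population, while labeling that sample would reveal almost no positive instance. This is a natural setting for learning from positive and unlabeled examples, a model introduced by Denis [5]. Its sample complexity is studied in [17].

Denis, Gilleron and Letouzey [6] gave a general algorithmic answer. Every algorithm in the statistical query (SQ) model of Kearns [14] can be run on positive and unlabeled data, given a lower bound $\gamma$ on the weight of the target concept. The running time is polynomial in $1/\gamma$. Recent general algorithms also assume such a lower bound [16]. The problem singled out in the abstract and the conclusion of [6] is that of *imbalanced classes*, where the weight is very small.

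Accuracy is meaningless in this case. The geometric mean of the two class accuracies, mentioned in [6] as a possible criterion, also asks for little. When an unlabeled sample is unlikely to contain any positive instance, a PAC algorithm meets this criterion by treating the sample as negative. Yet almost all instances it then declares positive may be negative. We therefore use precision and recall, as in [7], and consider two questions:

- Can SQ algorithms be adapted to rare concepts, at a cost that does not depend on the weight?
- For which classes does information about the distribution help to learn a rare concept?

First, a black-box source of unlabeled examples may never reach the region where a rare concept lies. The questions are interesting when the learner has more than this. We give it the most that unlabeled data could ever provide: the distribution is known, and it is uniform. We also give it the weight. Polynomially many positive examples then contain enough information, since the consistent concept of least weight has high precision and recall.

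Second, efficient algorithms do exist in this setting. De, Diakonikolas and Servedio [4] handle halfspaces of any weight in polynomial time, and DNF formulas in quasi-polynomial time; see also [2,13]. Their goal is to generate new positive instances. They use signature schemes to show that this is hard for 2-CNF formulas, quadratic threshold functions and intersections of two halfspaces. Hardness of generation does not imply hardness of classification: 2-CNF formulas can be classified with precision 1 by Valiant's algorithm [21]. To our knowledge, the classification problem was open for the other two classes, and for 2-decision lists.

In the present paper, we design a scheme that transforms an algorithm for rare concepts under the uniform distribution into an algorithm that uses positive examples only. The new algorithm works under any unknown distribution described by a small circuit, and makes no false positive. Its correctness rests on the SXDH assumption. Under this assumption, the scheme answers the second question for all classes closed under conjunction with 2-CNF formulas: knowing the distribution and the weight makes no further class learnable (Theorem 5). It also gives a negative answer to the first question, already for a 2-CNF formula conjoined with one long clause (Theorem 7). No statistical query lower bound could prove this, and some complexity assumption is necessary (Proposition 1).

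The cryptographic tool is the proof system of Groth and Sahai [9], which builds on [8]. Its encoding into a 2-CNF formula uses the amplification idea of Jerrum, Valiant and Vazirani [12], also used in [4]. What we add is the use of the *number* of valid proofs to carry a hidden distribution, and the reduction that follows from it. In spirit, the closest result is that of Angluin and Kharitonov [1], who used signatures to show that membership queries do not help for certain classes.

The models are defined in Section 2. The scheme is described and proved in Section 3, which ends with the equivalence of the models. It is applied to decision lists and related classes in Section 4.

## 2. Learning models

### 2.1. Learning rare concepts under the uniform distribution

Let $X_n=\{0,1\}^n$, and let $U$ be the uniform distribution. We identify subsets of $X_n$ with Boolean functions. In a concept class $\mathcal C=\bigcup_n\mathcal C_n$, each concept $f$ has a representation of length $size(f)$, from which it can be evaluated in polynomial time. We suppose that appending irrelevant attributes keeps a concept in the class and does not change its size. Hypotheses are arbitrary Boolean circuits.

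For a distribution $D$ and a set $A$ with $D(A)>0$, let $D_A$ be $D$ conditioned on $A$. The *weight* of $f$ is $D(f)$, and it is always supposed to be nonzero. The *recall* of a hypothesis $h$ is $D_f(h)$. Its *precision* is $D_h(f)$, or 1 if $D(h)=0$. The oracle $POS(f,D)$ draws an instance from $D_f$, and the oracle $EX(f,D)$ draws a labeled example from $D$. A *membership query* returns $f(x)$ for a chosen $x$.

A *$U$-learner* is a randomized algorithm $L$ with a polynomial time bound $T=T(n,s,1/\varepsilon,1/\delta)$. It receives $n$, a bound $s\ge size(f)$, the parameters $\varepsilon$ and $\delta$, and any rational number $\hat\gamma$ of polynomial length such that
$$|\hat\gamma-U(f)|\le U(f)/T .$$
It has access to $POS(f,U)$ and $EX(f,U)$, and it can draw unlabeled examples by itself. We suppose that it halts within $T$ steps and outputs a circuit, whatever the oracles answer.

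A class is *RARE learnable* if some $U$-learner, for every target in the class, outputs with probability at least $1-\delta$ a hypothesis whose recall and precision are at least $1-\varepsilon$. It is *weakly RARE learnable* if the same holds with recall at least $1-\varepsilon$ and precision at least $2^{-n^a}$, for some constant $0<a<1/2$. Since $U(f)\ge2^{-n}$, these definitions allow a running time polynomial in $\log(1/U(f))$.

An SQ algorithm sees the target only through estimates of $D(f\cap A)$ and $D(\overline f\cap A)$. The sets $A$ are decidable in polynomial time and the tolerance is inverse polynomial. A class is *SQ learnable* if such an algorithm reaches error $\varepsilon$ in polynomial time under every $D$. A *positive statistical query* returns an estimate of $D_f(A)$.

The following observation shows that any obstacle to adapting SQ algorithms must be computational. It combines the simulation of [6] with the idea of [4] of restricting the distribution to a set in which the target is denser.

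**Proposition 1.** *Every SQ learnable class is RARE learnable by an algorithm with an NP oracle. The algorithm sees the target only through $\hat\gamma$ and polynomially many positive statistical queries of inverse polynomial tolerance.*

**Proof.** Let $\varepsilon'=\varepsilon/(16(n+1))$ and $g_0=X_n$. For $i=0,\dots,n$, run the SQ algorithm with accuracy $\varepsilon'$ under $D^i=(U_f+U_{g_i})/2$. Call its output $h_i$, and set $g_{i+1}=g_i\cap h_i$.

Each $h_i$ has recall at least $1-2\varepsilon'$ under $U$. By induction, every $g_i$ has recall at least $1-\varepsilon/8$, so that $U(f)/U(g_i)\le2$. The queries can then be answered from
$$2D^i(A)=U_f(A)+\frac{U(g_i\cap A)}{U(g_i)},\qquad 2D^i(f\cap A)=U_f(A)+\frac{U(f)}{U(g_i)}\,U_f(g_i\cap A).$$
Indeed, with an NP oracle, the number of solutions of a circuit can be estimated within any inverse polynomial relative error in randomized polynomial time [20].

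Let $e_i=U(g_i\setminus f)/U(f)$. Then $e_0\le2^n$ and $e_{i+1}\le2\varepsilon'(1+e_i)$. Hence $e_n\le1$ and $e_{n+1}\le4\varepsilon'$. So $g_{n+1}$ has precision at least $1-8\varepsilon'$. □

### 2.2. Learning from positive examples only

A distribution $D$ on $X_n$ has *size at most $s$* if there is a circuit $R(x,y)$ with at most $s$ wires, inputs included, such that $D(x)$ is proportional to
$$|\{y\mid R(x,y)=1\}| .$$
Distributions of polynomial size include those sampled by polynomial-size circuits. They also include those proportional to an integer function computed by such a circuit.

A class is *POS learnable* if there is an algorithm with the following property. It receives $n,\varepsilon,\delta$ and a bound $s$ on the sizes of $f$ and $D$, and has access to $POS(f,D)$ only. It runs in time polynomial in $n,s,1/\varepsilon,1/\delta$. With probability at least $1-\delta$, it outputs $h$ such that
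$$h\subseteq f\qquad\text{and}\qquad D_f(h)\ge1-\varepsilon .$$
The learner is given neither $R$ nor the weight. Apart from the bound on the size of $D$, this is learning with one-sided error [18], with arbitrary hypotheses. With membership queries added, it is the original model of Valiant [21], recently studied in [10].

For a class $\mathcal C$, let $\mathcal C^\wedge$ be the class of concepts $f\wedge\varphi$, where $f\in\mathcal C$ and $\varphi$ is a 2-CNF formula. Their size is $size(f)+size(\varphi)$. We say that $\mathcal C$ is *closed* if $\mathcal C^\wedge\subseteq\mathcal C$, with at most a polynomial increase in size. CNF formulas form a closed class. For each fixed $k\ge2$, so do $k$-CNF formulas, $k$-decision lists and polynomial threshold functions of degree $k$.

### 2.3. The cryptographic assumption

A *bilinear group generator* takes a security parameter $\lambda$. In time polynomial in $\lambda$, it outputs groups $G_1,G_2,G_T$ of the same prime order $p$, generators $\mathsf g_1,\mathsf g_2$ of the first two, and a non-degenerate bilinear map $G_1\times G_2\to G_T$. Group elements have unique encodings of a fixed polynomial length. Valid encodings can be recognized, and all operations can be computed, in deterministic polynomial time. The usual elliptic curve groups have these properties.

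A function of $\lambda$ is *negligible* if it is eventually smaller than every inverse polynomial.

**Assumption SXDH** (see [9]). *There is a bilinear group generator with the following property. For $i=1,2$, circuits of polynomial size, given the description of the groups, have negligible advantage in distinguishing $(\mathsf g_i^{\xi},\mathsf g_i^{\zeta},\mathsf g_i^{\xi\zeta})$ from $(\mathsf g_i^{\xi},\mathsf g_i^{\zeta},\mathsf g_i^{\chi})$, where $\xi,\zeta,\chi$ are independent and uniform in $\mathbb F_p$.*

We work with vectors of $\mathbb F_p^2$ stored coordinatewise in the exponent. Vectors named $u,A,\theta$ are stored in $G_1$, and vectors named $v,B,\pi$ are stored in $G_2$. Linear combinations with known coefficients can be computed on stored vectors. The bilinear map computes $A\otimes B$, stored in $G_T$.

Draw $\xi,\zeta,\xi',\zeta'$ uniformly, and define a *key* by
$$u_0=(1,\xi),\quad u_1=\zeta u_0+(0,\iota),\qquad v_0=(1,\xi'),\quad v_1=\zeta'v_0+(0,\iota).$$
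The key is *binding* if $\iota=1$. Then $(u_0,u_1)$ and $(v_0,v_1)$ are bases. It is *hiding* if $\iota=0$. Then $u_1$ is a multiple of $u_0$, and $v_1$ is a multiple of $v_0$.

Under SXDH, stored keys of the two kinds are indistinguishable. Indeed, in each group, both $\xi\zeta$ and $\xi\zeta+1$ can be replaced by a uniform exponent.

## 3. From the uniform distribution to positive examples only

The idea is the following. Given examples of $f$ drawn from an unknown distribution, we extend them with new attributes, so that they look like uniform examples of a concept $f\wedge\varphi$. For all the learner can tell, $\varphi$ may have an enormous number of solutions extending any given negative instance $z$. Accepting these solutions would ruin its precision, so it must reject them.

### 3.1. Hiding a distribution in a 2-CNF formula

Let $\Psi(d,x,w)$ be a circuit of NAND gates with $S$ wires, where $x\in X_n$. The circuit is public and $d$ is a fixed secret string. Set
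$$W_d(x)=|\{w\mid\Psi(d,x,w)=1\}| .$$
We construct a formula in which the number of solutions extending $x$ is essentially proportional to $W_d(x)$.

**Equations.** Add a wire 0 that carries the constant 1. Call *hidden* the input wires of $w$ and the output wires of the gates. Give each wire $e$ two values $\alpha_e,\beta_e\in\mathbb F_p$. On wire 0 and on the wires of $d$ and $x$, both values equal the bit carried by the wire. Impose:

- $\alpha_e\beta_0-\alpha_0\beta_e=0$ and $\alpha_e\beta_e-\alpha_e\beta_0=0$, for each hidden wire $e$;
- $\alpha_i\beta_j+\alpha_e\beta_0-\alpha_0\beta_0=0$, for each gate with inputs $i,j$ and output $e$;
- $\alpha_e\beta_0-\alpha_0\beta_0=0$, for the output wire $e$ of $\Psi$.

The first equations say that $\alpha_e=\beta_e\in\{0,1\}$. The others say that these bits form an accepting computation. So the system has exactly $W_d(x)$ solutions. Let $m$ be the number of hidden wires and $m'$ the number of equations. Each equation has the form $\sum c_{ij}\alpha_i\beta_j=0$, with at most three terms.

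**Certificates.** Draw groups and a key. For each wire that is not hidden, set
$$A_e=\alpha_eu_1+r_eu_0,\qquad B_e=\beta_ev_1+r'_ev_0. \tag{1}$$
On wire 0 and the wires of $x$, take $r_e=r_e'=0$. On the wires of $d$, draw $r_e,r_e'$ uniformly, once and for all.

A *certificate for $x$* consists of stored vectors $(A_e,B_e)$ for each hidden wire, together with a stored pair $(\theta,\pi)$ for each equation, such that
$$\sum_{i,j}c_{ij}\,A_i\otimes B_j=\theta\otimes v_0+u_0\otimes\pi. \tag{2}$$
These are Groth–Sahai proofs. Let the *verifier* be a circuit of fan-in two which reads $x$ and a string, and tests whether the string encodes a certificate for $x$. It is built from $\Psi$, the groups, the stored key and the stored vectors of the wires of $d$. Its number $V$ of wires is at most $S$ times a fixed polynomial in $\lambda$.

**The formula.** A *check* is either the condition that one gate of the verifier is correctly evaluated, or the condition that its output is 1. There are $M\le V+1$ checks, each involving at most three wires. Let $t=V+\lambda$.

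The formula $\varphi$ has one variable for each wire of the verifier, the first $n$ being the bits of $x$. For each check, and each assignment to its wires that satisfies it, $\varphi$ also has a *block* of $t$ new variables. The clauses say that a variable of a block can equal 1 only if each wire of the check has the value prescribed by that block. Each of these conditions is a clause with two literals.

Thus, once the wires are assigned, every satisfied check has exactly one free block. All other blocks are forced to zero. A solution of $\varphi$ is *proper* if it satisfies all checks. It lies *above $x$* if its first $n$ bits are $x$. We set
$$\mu=p^{2m+m'}2^{tM}.$$
The number $N$ of variables satisfies
$$\lambda\le N\le S^2\lambda^{c_0} \tag{3}$$
for $\lambda\ge2$, where $c_0$ depends only on the group generator. A *real formula* is one obtained in this way from a binding key.

**The simulator.** The simulator knows $\Psi$ but not $d$. It draws a hiding key and remembers $\zeta,\zeta'$. For the wires of $d$, it takes $A_e$ and $B_e$ to be independent uniform multiples of $u_0$ and $v_0$. It then builds $\varphi$ and $\mu$ as above.

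It also defines a randomized map $Ext$ on $X_n$. Given $x$, this map chooses independent uniform multiples of $u_0$ and $v_0$ for the hidden wires. The left side of each equation (2) is now $c\,u_0\otimes v_0$, for a scalar $c$ that the simulator can compute. The map takes
$$(\theta,\pi)=(\tau u_0,(c-\tau)v_0)$$
with a fresh uniform $\tau$. Finally, it evaluates the verifier and fills the free blocks with uniform bits. The result $Ext(x)$ is a proper solution above $x$.

We treat uniform elements of $\mathbb F_p$ as exactly samplable. Using a bounded number of random bits instead changes all probabilities below by a negligible amount.

### 3.2. A generic algorithm from positive examples

Fix a $U$-learner $L$ and a constant $0<a<1/2$. For $n\le\lambda$, we define a circuit $\Psi_{n,\lambda}$. Let $K=\lambda^\kappa$, where $\kappa$ is an integer constant chosen below.

The secret $d$ encodes an integer $J\le2^{2\lambda}$ and three circuits $f(x)$, $Z(x)$ and $R(x,y)$, each with at most $\lambda$ wires. The string $w$ is a pair $(y,j)$, with $y\in\{0,1\}^\lambda$ and $0\le j<2^K$. The bits of $y$ that are not inputs of $R$ are required to be zero. The circuit accepts if and only if
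$$\bigl(x\in f,\ R(x,y)=1,\ j<J\bigr)\qquad\text{or}\qquad\bigl(x\in Z,\ y=0\bigr). \tag{4}$$

Evaluating the encoded circuits takes a fixed polynomial number of wires in $\lambda$, and comparing $j$ with $J$ takes $O(K)$. So $S=O(K)$ if $\kappa$ is large. By (3), $N$ is then at most a polynomial $N_\lambda=O(K^2\lambda^{c_0})$. Since $2a<1$, we can fix $\kappa$ so that, for all large $\lambda$,
$$N_\lambda^{\,a}\le K-4\lambda. \tag{5}$$

The algorithm $PO$ is given in Fig. 1. It runs in time polynomial in $\lambda$. It never uses $d$, which appears only in the analysis.

> **Algorithm $PO$**
>
> **parameters:** a $U$-learner $L$, a constant $a<1/2$
>
> **input:** $n$, $\lambda$, and access to $POS(f,D)$
>
> *Construction of a formula*
>
> Run the simulator on $\Psi_{n,\lambda}$ to get $\varphi$, $N$, $\mu$ and $Ext$.
>
> *Simulation of $L$*
>
> Run $L$ on $N$ attributes, with size bound $\lambda+size(\varphi)$, $\varepsilon=\delta=1/\lambda$ and $\hat\gamma=\mu2^{2\lambda-N}$.
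>
> - For a positive example, draw $x$ from $POS(f,D)$ and return $Ext(x)$.
> - For a labeled example, return a uniform point of $X_N$ with label 0.
> - If membership queries are allowed, answer a query $\omega$ with $f(\omega_1,\dots,\omega_n)\wedge\varphi(\omega)$.
>
> Let $H$ be the output of $L$.
>
> **output:** the randomized hypothesis $g:x\mapsto H(Ext(x))$

*Fig. 1. Learning algorithm from positive examples only.*

For a randomized hypothesis $g$ and a distribution $Q$, we write $Q(g)$ for the probability that $g$ accepts an instance drawn from $Q$.

### 3.3. Proof of the algorithm

**Lemma 2.** *Every real formula $\varphi$ has exactly $\mu W_d(x)$ proper solutions above each $x$. It has at most $2^{-\lambda}\mu$ improper solutions in total, and $U(\varphi)\le2^{-\lambda}$.*

**Proof.** The key is binding, so every pair $(A_e,B_e)$ has a unique expression of the form (1). Consider the linear map
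$$(\theta,\pi)\mapsto\theta\otimes v_0+u_0\otimes\pi .$$
Its kernel is $\{(\tau u_0,-\tau v_0)\mid\tau\in\mathbb F_p\}$. Its image consists of the tensors whose coordinate on $u_1\otimes v_1$, in the basis $(u_i\otimes v_j)$, is zero. For the left side of (2), this coordinate is $\sum c_{ij}\alpha_i\beta_j$. So (2) has $p$ solutions when the corresponding equation holds, and none otherwise.

A certificate is therefore specified by a solution of the system, by the $2m$ scalars $r_e,r'_e$ of the hidden wires, and by one of $p$ choices for each equation. This gives $W_d(x)p^{2m+m'}$ certificates. Each determines the wires of the verifier and extends to $2^{tM}$ proper solutions.

An assignment of the wires that fails a check extends to at most $2^{t(M-1)}$ solutions. So there are at most $2^{V+t(M-1)}=2^{tM-\lambda}\le2^{-\lambda}\mu$ improper solutions.

Finally, a gate has at least two blocks. Every assignment of the wires thus forces some block to zero, and $U(\varphi)\le2^{-t}$. □

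Let $x_1,\dots,x_k$ satisfy $W_d(x_i)>0$. The *real view* consists of a real formula $\varphi$, the integer $\mu$, and independent uniform proper solutions above $x_1,\dots,x_k$. The *simulated view* consists of the simulator's $\varphi$ and $\mu$, and independent values $Ext(x_1),\dots,Ext(x_k)$. The next lemma is the zero-knowledge property of [9], in the form we need.

**Lemma 3.** *Assume SXDH, and fix a polynomial in $\lambda$. If $S$, $k$ and the size of a test circuit are bounded by this polynomial, then the test distinguishes the two views with negligible advantage. The bound is uniform in $\Psi$, $d$, the $x_i$ and the test.*

**Proof.** Consider the following procedure. It receives the groups, a stored key of either kind, the secret $d$, and strings $w_i$ with $\Psi(d,x_i,w_i)=1$. It builds $\varphi$ using (1) for the wires of $d$, and remembers the scalars used.

For each pair $(x_i,w_i)$, it gives the hidden wires their values in the computation, and applies (1) with fresh uniform scalars. For each equation it draws a uniform $\tau$ and sets
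$$\theta=\Bigl(\sum_{e,e'} c_{ee'}\alpha_er'_{e'}\Bigr)u_1+\tau u_0,\qquad \pi=\sum_{e,e'} c_{ee'}r_eB_{e'}-\tau v_0 .$$
It then evaluates the verifier and fills the free blocks uniformly. All this takes polynomial time and needs no discrete logarithm.

The pair $(\theta,\pi)$ satisfies (2), because the equation holds and
$$A_e\otimes B_{e'}=r_e\,u_0\otimes B_{e'}+\alpha_er'_{e'}\,u_1\otimes v_0+\alpha_e\beta_{e'}\,u_1\otimes v_1 .$$
The kernel computed in Lemma 2 is the same for both kinds of keys. So in both cases $(\theta,\pi)$ is uniform among the $p$ solutions of (2).

Suppose that the key is binding, and that the $w_i$ are independent and uniform among the accepted strings. By the description of certificates in Lemma 2, the procedure outputs the real view.

Suppose that the key is hiding. Whatever $d$ and the $w_i$ are, the vectors of the hidden wires and of the wires of $d$ are independent uniform multiples of $u_0$ and $v_0$. Given these vectors, the pairs $(\theta,\pi)$ are independent uniform solutions of (2). So the procedure outputs the simulated view.

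By averaging, we can fix the $w_i$ and all random bits without decreasing the advantage of the test. The procedure followed by the test is then a circuit of fixed polynomial size, which distinguishes binding keys from hiding keys with that advantage. Under SXDH, the largest advantage of such a circuit is negligible. □

**Proposition 4.** *Assume SXDH. Fix $L$ and $a$, and let $\eta$ be a fixed inverse polynomial in $\lambda$. There is a negligible function $\nu$ for which the following holds.*

*Let $f,Z\subseteq X_n$ be disjoint sets computed by circuits with at most $\lambda$ wires, with $size(f)\le\lambda$. Let $D$ have size at most $\lambda$, with $D(f)>0$. Suppose that on every nonempty target $f\wedge\varphi$ with $\lambda\le N\le N_\lambda$ attributes, $L$ run with $\varepsilon=\delta=1/\lambda$ reaches recall at least $\rho$ and precision at least $2^{-N^a}$, with probability at least $\sigma$.*

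*Then, with probability at least $\sigma-\nu(\lambda)$, the output of $PO$ satisfies*
$$D_f(g)\ge\rho-3\eta\qquad\text{and}\qquad U_Z(g)\le3\eta. \tag{6}$$
*The second inequality is omitted if $Z$ is empty.*

**Proof.** We may suppose that $\lambda$ is large. Let $R$ describe $D$, and let $Y$ be the number of pairs $(x,y)$ with $x\in f$ and $R(x,y)=1$. Then $1\le Y\le2^\lambda$. Set $J=\lceil2^{2\lambda}/Y\rceil$, and let $d$ encode $J,f,Z,R$. By (4):

- on $f$, the function $W_d$ is proportional to $D_f$, and its sum $YJ$ lies in $[2^{2\lambda},2^{2\lambda}+2^\lambda]$;
- on $Z$, it equals $2^K$.

*The real target.* Fix any real formula $\varphi$ for this secret, and let $F=f\wedge\varphi$. By Lemma 2,
$$\mu2^{2\lambda}\le|F|\le\mu2^{2\lambda}(1+2^{1-\lambda}). \tag{7}$$
So $\hat\gamma=\mu2^{2\lambda-N}$ is a valid estimate of $U(F)$.

Draw $x$ from $D_f$, and then a uniform proper solution above $x$. This gives the uniform distribution on the proper solutions in $F$, which is within $2^{-\lambda}$ of $U_F$ in total variation. Also, a uniform point with label 0 is within $2^{-\lambda}$ of an answer of $EX(F,U)$. When $L$ is run on these two sources, it therefore reaches recall $\rho$ and precision $2^{-N^a}$ for $F$ with probability at least $\sigma-T2^{-\lambda}$.

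Let $H$ be such a hypothesis. Its precision and (7) give
$$|H|\le2^{N^a}|F|\le\mu\,2^{N^a+2\lambda+1}.$$
Each $z\in Z$ has $\mu2^K$ proper solutions above it. By (5), $H$ accepts at most a fraction $2^{-\lambda}$ of them.

*The test.* Let $k=\lceil\lambda/\eta^2\rceil$. Draw independently $T$ training instances from $D_f$, then $k$ positive test instances from $D_f$, and then $k$ negative test instances from $U_Z$. The last group is omitted if $Z$ is empty.

The test receives a view for these instances. It runs $L$ as in Fig. 1, using the solutions above the training instances as positive examples. It contains a circuit for $f$, with which it answers membership queries. It accepts if the output $H$ accepts

- at least a fraction $\rho-2\eta$ of the solutions above the positive test instances, and
- at most a fraction $2\eta$ of the solutions above the negative test instances.

Its size is bounded by a fixed polynomial in $\lambda$.

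In both views, the test solutions are independent of $H$ once the formula and the randomness used to build it are fixed. By Hoeffding's inequality, both observed fractions are within $\eta$ of their conditional expectations, except with probability $4e^{-2\lambda}$.

Since $2^{-\lambda}\le\eta$, the test accepts the real view with probability at least $\sigma-T2^{-\lambda}-4e^{-2\lambda}$. Apply Lemma 3 for each value of the instances and of the test's random bits, and average. The test then accepts the simulated view with probability at least $\sigma$ minus a negligible amount.

In the simulated view, $L$ is run exactly as in $PO$, and the two conditional expectations are $D_f(g)$ and $U_Z(g)$. So acceptance implies (6), except with probability $4e^{-2\lambda}$. □

### 3.4. Equivalence of the RARE and POS models

The algorithm $PO$ does not depend on $Z$. Proposition 4 can therefore be applied to every negative instance in turn, and it always describes the same algorithm.

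**Theorem 5.** *Assume SXDH. For every concept class $\mathcal C$, the following are equivalent:*

1. *$\mathcal C^\wedge$ is RARE learnable;*
2. *$\mathcal C^\wedge$ is weakly RARE learnable;*
3. *$\mathcal C$ is POS learnable.*

*In particular, the three models coincide on closed classes. They also coincide on closed classes when membership queries are allowed in all three.*

**Proof.** Clearly (1) implies (2).

Suppose (3), and let the target be $F=f\wedge\varphi$. The distribution $D=U_\varphi$ has polynomial size, and $D_f=U_F$. So the POS algorithm, run on examples of $F$, finds $h\subseteq f$ with $U_F(h)\ge1-\varepsilon/2$, except with probability $\delta/2$.

Let $\varphi'$ be the conjunction of all clauses with at most two literals that are satisfied by $O((n^2+\log(2/\delta))/\varepsilon)$ examples of $F$. Then $\varphi'\subseteq\varphi$. There are $2^{O(n^2)}$ such formulas, so a union bound gives $U_F(\varphi')\ge1-\varepsilon/2$, except with probability $\delta/2$. The hypothesis $h\wedge\varphi'$ has precision 1 and recall at least $1-\varepsilon$. This proves (1).

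Suppose (2), with learner $L$ and constant $a$. Take $\eta=1/\lambda$ in Proposition 4. Choose $\lambda$, polynomial in $n,s,1/\varepsilon,1/\delta$, such that
$$\lambda\ge\max\{320,\ s,\ 24/(\varepsilon\delta)\},\qquad\nu(\lambda)\le1/\lambda ,$$
and such that $f$ and all singletons of $X_n$ have circuits with at most $\lambda$ wires. The hypothesis of Proposition 4 holds with $\rho=\sigma=1-1/\lambda$.

Run $PO$ independently $\lambda$ times. In each output, fix the random bits of $Ext$ at random. This gives independent deterministic circuits $g_1,\dots,g_\lambda$. Let $h$ accept an instance when at least half of them do.

For $z\notin f$, Proposition 4 with $Z=\{z\}$ gives
$$\Pr[g_i(z)=1]\le\frac2\lambda+\frac3\lambda=\frac5\lambda .$$
Therefore $\Pr[h(z)=1]\le2^\lambda(5/\lambda)^{\lambda/2}\le4^{-\lambda}$. There are at most $2^\lambda$ instances, so $h\subseteq f$ except with probability $2^{-\lambda}\le\delta/2$.

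For $x$ drawn from $D_f$, Proposition 4 with $Z=\emptyset$ gives
$$\Pr[g_i(x)=0]\le\frac2\lambda+\frac4\lambda=\frac6\lambda .$$
By Markov's inequality, the expectation of $D_f(\overline h)$ is at most $12/\lambda$. By the same inequality, $D_f(\overline h)\le\varepsilon$ except with probability $12/(\lambda\varepsilon)\le\delta/2$. This proves (3).

The last argument remains valid with membership queries. For a closed class, the converse also remains valid, since a POS algorithm can be run directly with $D=U$. □

## 4. Rare decision lists and related classes

Let $\mathcal O$ be the class of single clauses of any length. A concept of $\mathcal O^\wedge$ is a 2-CNF formula with one additional clause. Each of the two parts is easy alone. A 2-CNF formula is learned with precision 1 as in the proof of Theorem 5. A nonempty clause has weight at least $1/2$, so an ordinary PAC algorithm suffices for it.

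Clauses cannot be learned from positive examples alone when the distribution is unknown (see [15]). We need a quantitative form of this fact, in order to exclude hypotheses of small recall as well.

### 4.1. Random subcubes

**Lemma 6.** *Let $g$ be a randomized hypothesis on $X_n$ with $U(g)=r>0$. Let $Z$ be the subcube obtained by fixing $k$ uniformly chosen distinct attributes to uniform values. Then*
$$\Pr_Z\,[\,U_Z(g)\le r/2\,]\le\sqrt{\frac{2k\ln(1/r)}{n}} .$$

**Proof.** Let $Q$ be the distribution of a uniform instance conditioned on being accepted by $g$. Since $Q\le U/r$, the relative entropy $KL(Q\|U)$ is at most $\ln(1/r)$.

For a set $I$ of $k$ attributes, let $Q^I$ and $U^I$ be the marginals on $I$. Han's inequality [3] states that the average entropy of $Q^I$ is at least $k/n$ times the entropy of $Q$. So the average of $KL(Q^I\|U^I)$ is at most $(k/n)\ln(1/r)$.

If $Z$ fixes $I$ to $z$, then $U_Z(g)/r=Q^I(z)/U^I(z)$. For a uniform $z$, the probability that this ratio is at most $1/2$ is at most twice the total variation distance between $Q^I$ and $U^I$. By Pinsker's inequality, it is at most $\sqrt{2KL(Q^I\|U^I)}$. We conclude by averaging over $I$ and using the concavity of the square root. □

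### 4.2. One long clause

In this section, a polynomial-time learner is a $U$-learner without the inputs $\varepsilon$ and $\delta$. It may make membership queries.

**Theorem 7.** *Assume SXDH, and fix constants $0<a<1/2$, $b>0$ and $\sigma>0$. No polynomial-time learner can, for all large $n$ and all nonempty targets in $\mathcal O^\wedge_n$, output with probability at least $\sigma$ a hypothesis with*
$$\text{recall}\ge n^{-b}\qquad\text{and}\qquad\text{precision}\ge2^{-n^a}$$
*under the uniform distribution. The same holds for CNF formulas, 2-decision lists, and quadratic threshold functions with polynomially bounded integer coefficients.*

**Proof.** Suppose that $L$ is such a learner. Let $\rho=N_\lambda^{-b}$, and choose an inverse polynomial $\eta\le\rho/20$. Set $n=\lfloor\sqrt\lambda\rfloor$ and $k=\lfloor\sqrt n\rfloor$.

Draw $Z\subseteq X_n$ as in Lemma 6, and let $f=X_n\setminus Z$. Then $f$ is a clause with $k$ literals. Take $D=U$. For large $\lambda$, Proposition 4 applies to every such $f$. So with probability at least $\sigma-\nu(\lambda)$, the output of $PO$ satisfies
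$$U(g)\ge(1-2^{-k})(\rho-3\eta)\ge\frac\rho2,\qquad U_Z(g)\le3\eta\le\frac{U(g)}2. \tag{8}$$

Now consider an ideal run of $PO$, in which the examples are uniform in $X_n$ and every membership query to $f$ is answered by 1. This run is independent of $Z$. It draws or queries at most $T$ instances, and each of them lies in $Z$ with probability $2^{-k}$. So the true run and the ideal run can be coupled to agree except with probability $T2^{-k}$.

Apply Lemma 6 to the output of the ideal run. The probability of (8) in the true run is at most
$$T2^{-k}+\sqrt{\frac{2k\ln(2/\rho)}{n}} .$$
Both $T$ and $1/\rho$ are polynomial in $\lambda$, so this bound tends to 0. This contradicts $\sigma>0$.

It remains to see that the three other classes contain $\mathcal O^\wedge$, with representations of polynomial size. This is clear for CNF formulas.

A 2-decision list [19] is a sequence of rules, each made of a conjunction of at most two literals and an output bit; the first rule that applies gives the value. List the negations of the short clauses with output 0, then the literals of the long clause with output 1, and end with output 0.

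Finally, let $\ell_1,\dots,\ell_k$ be the literals of the long clause, and let $q$ be the number of violated short clauses. Then $q$ is a quadratic polynomial, and the concept is $\{\ell_1+\dots+\ell_k-kq\ge1\}$. □

For the usual accuracy criterion, these classes are easy with the same resources. Decision lists with terms of bounded length are SQ learnable [14]. Quadratic threshold functions are PAC learnable by linear programming. CNF formulas are learnable under $U$ with membership queries [11]. By Proposition 1, the conclusion of Theorem 7 would be false if $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 4.3. Two halfspaces, 1-decision lists and larger weights

The experiments of [6] use 1-decision lists. These are halfspaces, so under $U$ they fall within the positive results of [4]. The next result shows that a second halfspace, or a simple known dependence between the attributes, is enough for hardness.

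**Corollary 8.** *Assume SXDH, and fix $b,\sigma>0$. In each of the following cases, no polynomial-time learner reaches precision and recall at least $n^{-b}$, with probability at least $\sigma$, on all nonempty targets with $n$ large:*

1. *intersections of two halfspaces, under $U$;*
2. *1-decision lists, with $U$ replaced by the distribution whose attributes are the values of all conjunctions of at most two literals on a uniform string;*
3. *concepts of $\mathcal O^\wedge_n$ of weight at least $2^{-n^c}$, under $U$, for any fixed $0<c<1$.*

**Proof.** In each case we build a learner for targets $F\in\mathcal O^\wedge_N$ that contradicts Theorem 7.

(1) Let $\Phi(x)$ extend $x$ by the bits $y_{ij}=x_ix_j$ and $y'_{ij}=x_i\oplus x_j$, for all $i<j$. The image of $\Phi$ is defined by the equations $x_i+x_j-2y_{ij}-y'_{ij}=0$. On this image, each short clause is also a linear equation, such as $1-x_i-x_j+y_{ij}=0$ for $x_i\vee x_j$.

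Let $E_1,E_2,\dots$ be the left sides of all these equations, and let $E=\sum_i4^iE_i$. On Boolean points, each $E_i$ is an integer of absolute value at most 3. So $E=0$ if and only if all $E_i$ vanish. With $\ell_1,\dots,\ell_k$ the literals of the long clause,
$$\Phi(F)=\{E\le0\}\cap\{kE+\ell_1+\dots+\ell_k\ge1\}.$$

The map $\Phi$ does not depend on $F$. So the oracles and the weight estimate for $\Phi(F)$ are obtained from those for $F$. If $h$ is a hypothesis for $\Phi(F)$, then $h\circ\Phi$ has the same recall for $F$, and at least the same precision.

(2) The map from a string to the values of its short conjunctions is injective and does not depend on $F$. It sends $F$ to a 1-decision list restricted to the image of the map. It preserves weight, precision and recall.

(3) Append irrelevant attributes until there are $n=\lceil N^{1/c}\rceil$. The weight is at least $2^{-N}\ge2^{-n^c}$. Let $r=n^{-b}$, and suppose that $h$ has precision and recall at least $r$. Draw $k=\lceil2N/r\rceil$ uniform values of the appended attributes, and let $h'$ be the union of the $k$ corresponding restrictions of $h$.

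Each restriction has recall at least $r/2$ with probability at least $r/2$. So $h'$ has recall at least $r/2$, except with probability $e^{-N}$. The expectation of $U(h')$ is at most $kU(h)\le kU(F)/r$. So $U(h')\le NkU(F)/r$, except with probability $1/N$. The precision of $h'$ is then at least $r^2/(2Nk)$, which is inverse polynomial in $N$. □

## 5. Conclusion

When the weight of the target is at least inverse polynomial, unlabeled examples can replace negative examples for every SQ algorithm [6]. Under SXDH, and with precision and recall as the criterion, this fails for rare concepts. On closed classes, a learner that knows the weight and knows that the distribution is uniform can learn only what is POS learnable. The missing information is present in the positive examples, but it cannot be extracted in polynomial time.

Several questions remain. Our lower bounds exclude time polynomial in $n$ and $\log(1/\gamma)$, but they do not show that time $\gamma^{-\Omega(1)}$ is necessary. The characterization concerns distributions described by small circuits. It does not settle classes that are not closed, such as decision trees and DNF formulas, for which quasi-polynomial algorithms are known [4]. Lastly, the construction needs zero-knowledge proofs whose number is exactly controlled, and we do not know whether one-way functions alone would suffice.
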